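# Functional Factor Models with Stationary Errors: Root-N Estimation without Relevant Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies factor models for a panel of $N$ curves observed over $T$ periods. The projected estimator of Kim and Kim (2023) is consistent for fixed $T$, provided that observed characteristics explain the loadings of all $K$ factors. We show that the curves themselves can replace the characteristics. Suppose that the errors are stationary, independent of the common component, and satisfy bounds on cross-sectional dependence and fourth moments. If $K\ge3$, $T\ge K+2$, and the $K^2$ cross-moment kernels of the loadings are bounded and bounded away from linear dependence, a minimum distance estimator recovers the factors up to rotation with average squared error $O_p(1/N)$. The bound holds for every normalized factor path and every pattern of serial correlation, with a constant that does not depend on $T$. Neither the rate nor the number $K+2$ can be improved, and the corresponding statement for scalar data is false at every $T$. For any $K$, the same estimator attains this rate if the characteristics are relevant, or if the loadings are nondegenerate and the factors are not collinear with their own leads and lags. The main tool is a dimension-free stability theorem for linear spaces of Toeplitz matrices.

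## 1 Introduction

Factor models summarize a large panel by a few common series, and they are usually estimated by principal component analysis (hereafter, PCA). The theory of Bai and Ng (2002) and Bai (2003), extended to panels of curves by Tavakoli et al. (2021), lets both $N$ and $T$ grow. When $T$ is fixed, serial correlation in the errors generally makes PCA inconsistent.

Fan et al. (2016) remove this bias by projecting the data on observed characteristics. Kim and Kim (2023) develop the functional version (hereafter, FPPCA). With $J=o(\sqrt N)$ basis functions and squared sieve error $J^{-\kappa}$, their Theorem 3.1 gives

$$
\frac1T\|\widehat F-F\|^2=O_p\Big(\frac1N+\frac1{J^\kappa}\Big),\qquad
\frac1N\|\widehat G-G\|^2=O_p\Big(\frac J{N^2}+\frac J{NT}+\frac J{J^\kappa}+\frac{J\rho_N}N\Big).
$$

Here $F$ contains the factors, $G$ is the explained part of the loadings, and $\rho_N$ measures the unexplained part. The theorem requires the characteristics to be relevant for every factor, and their simulations show FPPCA failing when the characteristics are weak. The fixed-$T$ methods of Chen et al. (2021) and Fan and Liao (2022) also need observed variables that span the loadings.

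We remove this requirement by combining two features already present in the model of Kim and Kim. Their errors are stationary, so they contribute a Toeplitz matrix to any matrix of second moments across periods. Their data are curves, so there is one such matrix for each pair of points on the curve. Suppose that $K\ge3$, $T\ge K+2$, and the cross-moment kernels of the loadings are linearly independent. Under the error conditions of Section 3, we prove a finite-sample bound of order $N^{-1/2}$ for the factors. It needs no characteristics, it is uniform in $T$, and it places no condition on the normalized factors. They may be constant, seasonal, trending, or concentrated on a few dates. Gaussian examples show that $K+1$ periods are not enough.

Other fixed-$T$ results without instruments restrict serial correlation. PCA works with spherical errors (Bai, 2003; Zaffaroni, 2019). Fortin et al. (2023) and Zhang et al. (2022) allow a diagonal error covariance, and Williams (2020) studies identification with some correlated errors. These results also restrict the factor matrix, through rank or incoherence conditions. Classical factor analysis identifies a generic factor matrix when $T-K$ exceeds roughly $\sqrt{2K}$ (Ledermann, 1937; Bekker and ten Berge, 1997). The same parameter count limits scalar data with stationary errors: there are more parameters than second moments unless $\binom{T-K}2\ge K$. Our result needs only $T-K\ge2$ and has no exceptional factor paths.

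Several ideas are borrowed. Eliminating Toeplitz noise by differencing covariance matrices goes back to Paulraj and Kailath (1986) and Prasad et al. (1988). Our Lemma A.3 combines this with the displacement operator of Kailath et al. (1979) and the shift argument of Roy and Kailath (1989). Identification from several covariance matrices underlies Belouchrani et al. (1997) and Rigobon (2003). The pairing of Wick's formula with Borchardt's identity in Lemma B.1 is taken from Peres and Virág (2005), who use it for zeros of random power series. To our knowledge, the uniform bounds in Lemmas A.2 and B.2, and the resulting estimation theorem, are new.

Section 2 presents the model and the estimator. Section 3 gives the convergence rates, an estimator of the number of factors, and lower bounds. Section 4 concludes, and the proofs are in the Appendix.

**Notation and Preliminaries:** Let $\mathcal H=L^2([0,1],\mathbb R)$. For a matrix with real or function-valued entries, $\|\cdot\|^2$ is the sum of the squared norms of the entries. We write $\Lambda^*\Lambda=\int\Lambda(r)'\Lambda(r)\,dr$ and $(x\otimes y)(r_1,r_2)=x(r_1)y(r_2)$. The $k$-th largest eigenvalue and singular value are $\psi_k(\cdot)$ and $s_k(\cdot)$.

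The space of real $T\times T$ Toeplitz matrices, not necessarily symmetric, is $\mathcal T$. For a subspace $U$, or a matrix whose columns are an orthonormal basis of it, $P_U$ is the orthogonal projection and $Q_U=I-P_U$. For two orthonormal $T\times K$ matrices, $d(U,V)=\|Q_UV\|=\|Q_VU\|$. For a matrix-valued kernel $S$ and $e\in L^2([0,1]^2)$, put

$$S[e]=\iint e(r_1,r_2)S(r_1,r_2)\,dr_1dr_2 ,\qquad\text{so that}\quad\|S[e]\|\le\|e\|\,\|S\|.$$

## 2 Instrumental Factor Model

### 2.1 Model

For $i\le N$, $t\le T$ and $r\in[0,1]$, we observe

$$
y_{it}(r)=\sum_{k=1}^K\lambda_{ik}(r)f_{tk}+\varepsilon_{it}(r),\qquad \lambda_{ik}(r)=g_k(X_i,r)+\gamma_{ik}(r).
$$

In matrix form, $Y=\Lambda F'+\varepsilon$ and $\Lambda=G+\Gamma$. Let $\Phi$ be an $N\times J$ matrix of basis functions of the characteristics $X$, and let $P$ be the projection on its columns. We allow $G=0$. If no characteristics are observed, set $J=0$ and $P=0$.

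The $K\times K$ matrix of cross-moment kernels of the loadings is

$$\Sigma(r_1,r_2)=\frac1N\Lambda(r_1)'\Lambda(r_2).$$

The distance of its entries from linear dependence is

$$
\sigma_N=\min_{D\in\mathbb R^{K\times K},\ \|D\|=1}\Big\|\sum_{k,l}D_{kl}\Sigma_{kl}\Big\|. \tag{1}
$$

This quantity does not involve the errors or the characteristics. Three examples illustrate it.

**Factor-Specific Shapes:** Let $\lambda_{ik}=\xi_{ik}\varphi_k$ with orthonormal functions $\varphi_k$, as in the simulation design of Kim and Kim. Then $\sigma_N=\min_{k,l}|N^{-1}\sum_i\xi_{ik}\xi_{il}|$. For i.i.d. vectors $\xi_i$, it has a positive limit whenever all $E[\xi_{ik}\xi_{il}]$ are nonzero. The $\xi_i$ may be unobserved and have mean zero.

**Generic Functional Loadings:** Let the loading vectors be i.i.d., with entries in the span of $n\ge K$ orthonormal functions. The limiting Gram determinant of the kernels $\Sigma_{kl}$ is a polynomial in the second moments of the coordinates. By the first example it is not identically zero. Hence $\sigma_N$ has a positive limit for almost every second-moment matrix.

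**Scalar Data:** If all loadings are multiples of one function and $K\ge2$, then $\sigma_N=0$.

### 2.2 Estimation

Define the $T\times T$ matrices

$$
\widehat S(r_1,r_2)=\frac{Y(r_1)'Y(r_2)}{NT},\qquad \widehat S_P=\frac{Y^*PY}{NT}.
$$

For a $T\times K$ matrix $U$ with orthonormal columns, let

$$
\mathcal Q(U)=\iint\min_{A\in\mathbb R^{K\times K},\,C\in\mathcal T}\big\|\widehat S(r_1,r_2)-UAU'-C\big\|^2dr_1dr_2+\|\widehat S_PQ_U\|^2. \tag{2}
$$

The inner minimization is linear least squares. The second term alone is minimized by FPPCA. Choose $\widehat U$ with $\mathcal Q(\widehat U)\le\inf_U\mathcal Q(U)+1/N$. A measurable choice exists because $\mathcal Q$ is upper semicontinuous, so the infimum can be taken over a countable dense set. The estimators are

$$
\widehat F=\sqrt T\,\widehat U,\qquad \widehat B=\frac1T(\Phi'\Phi)^{-1}\Phi'Y\widehat F,\qquad \widehat G=\Phi\widehat B .
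$$

The idea behind the first term is as follows. Up to sampling error, $\widehat S$ equals $F\Sigma F'/T$ plus a Toeplitz matrix. If $\sigma_N>0$, the matrices $\Sigma[e]$ range over all of $\mathbb R^{K\times K}$. A false factor space would need a Toeplitz correction for each of them. These corrections would form a large linear space of Toeplitz matrices with a small common column space. We prove that no such space exists, even approximately.

## 3 Asymptotic Theory

We first treat $K$ as known. Section 3.2 estimates it, and Section 3.3 gives lower bounds.

### 3.1 Factors and Loadings

**Assumption 3.1 (Random elements).** *The entries of $G$, $\Gamma$ and $\varepsilon$ belong to $\mathcal H$, $T>K$, and $F'F/T=I_K$.*

The last condition is a normalization, available for any factor matrix of full rank.

**Assumption 3.2 (Errors).** *The array $\varepsilon$ has mean zero and is independent of $(X,\Gamma,F)$. For some $M\ge1$ and all $t,s\le T$:*

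*(i) $\sum_iE[\varepsilon_{it}\otimes\varepsilon_{is}]$ depends on $(t,s)$ only through $t-s$.*

*(ii) $E\|\sum_ia_i\varepsilon_{it}\|^2\le M\|a\|^2$ for $a\in\mathbb R^N$, and $E(\sum_i\langle v_i,\varepsilon_{it}\rangle)^2\le M\|v\|^2$ for $v\in\mathcal H^N$.*

*(iii) $E\big\|\sum_i(\varepsilon_{it}\otimes\varepsilon_{is}-E[\varepsilon_{it}\otimes\varepsilon_{is}])\big\|^2\le M^2N$.*

Condition (i) is implied by Kim and Kim's stationarity assumption, and (ii) is an operator form of weak cross-sectional dependence. Two requirements are not on their list. One is independence from $\Gamma$, although they describe the errors as orthogonal to the common component. The other is (iii), a functional version of a moment condition in Bai and Ng (2002). We do not assume mixing or exponential tails. Conditions (i)–(iii) hold, for example, for independent units with stationary errors and $E\|\varepsilon_{it}\|^4\le M^2$.

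**Assumption 3.3 (Loading components and sieve approximation).** *With probability approaching one, the eigenvalues of $\Phi'\Phi/N$ lie between two positive constants. For a $J\times K$ matrix $B$ with entries in $\mathcal H$ and a bounded sequence $\rho_N$,*

$$
\|G-\Phi B\|^2=O_p(NJ^{-\kappa}),\qquad \|P\Gamma\|^2=O_p(J\rho_N),\qquad\|P\varepsilon F\|^2=O_p(JT).
$$

This assumption is needed only for the loadings. It collects Kim and Kim's sieve conditions and two consequences of their Lemmas C.1 and C.2.

Besides $\sigma_N$, the theorem involves

$$
\pi_N=\psi_K(\Lambda^*P\Lambda/N),\qquad\alpha_N=\sup_{\|e\|=1}s_K(\Sigma[e]),\qquad\nu_N=\max_{1\le h<T/2}s_{3K}(L_h).
$$

Here $L_h$ has rows $T^{-1/2}(f_{t-h}',f_t',f_{t+h}')$ for $h<t\le T-h$, and $\nu_N=0$ if no $L_h$ has rank $3K$. The strength of identification is

$$
\chi_N=\max\big\{\sigma_N\,1\{K\ge3,\ T\ge K+2\},\ \ \pi_N,\ \ \alpha_N\nu_N^3\big\}. \tag{3}
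$$

**Theorem 3.1.** *Suppose Assumptions 3.1 and 3.2 hold. There are a constant $C_K$, depending only on $K$, and a random orthogonal matrix $H$ such that, for all $N$ and $T$,*

$$
E\Big[\frac1{\sqrt T}\|\widehat F-FH\|\ \Big|\ X,\Gamma,F\Big]\le\frac{C_K}{\chi_N}\Big(\frac{M+\|\Lambda\|^2/N}{\sqrt N}+\frac{MJ}N\Big). \tag{4}
$$

*Let $N\to\infty$, with $K$ and $M$ fixed and $T$ fixed or varying arbitrarily. If $\|\Lambda\|^2=O_p(N)$, $J=O(\sqrt N)$ and $1/\chi_N=O_p(1)$, then*

$$\frac1T\|\widehat F-FH\|^2=O_p\Big(\frac1N\Big).$$

*If Assumption 3.3 also holds, then*

$$
\frac1N\|\widehat G-GH\|^2+\|\widehat B-BH\|^2=O_p(\delta_N^2),\qquad\delta_N^2=\frac J{N^2}+\frac J{NT}+\frac1{J^\kappa}+\frac{J\rho_N}N .
$$

Any one of the three terms in (3) suffices, and the estimator does not need to know which.

The first term is the main result. For $K\ge3$ and $T\ge K+2$, it gives the rate $1/N$ uniformly over all factor paths and panel lengths, with weak, irrelevant or absent characteristics.

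The second term is bounded away from zero under Kim and Kim's relevance and sieve conditions. If only this term is to be used, the integral in (2) can be deleted. The estimator is then FPPCA, and the proof does not need Assumption 3.2(i) or (iii).

The third term covers every $K$ and requires no independence among the kernels. If $\Sigma$ converges to a limit with $x'\Sigma x\ne0$ for all $x\neq0$, taking $e$ proportional to the trace of that limit shows that $\alpha_N$ stays away from zero. We have $1/\nu_N=O_p(1)$ in two standard cases, both stated for the factors before normalization:

- $T\to\infty$ at any rate, and $f_t$ is strictly stationary and strongly mixing with finite, nonsingular variance. Its autocovariances then tend to zero, so $(f_{t-h},f_t,f_{t+h})$ has nonsingular variance for some $h$, and the ergodic theorem applies.
- $T\ge3K+2$ is fixed and $F$ has a density. Indeed, $L_1$ has full rank when column $k$ of $F$ is the indicator of date $3k$, and hence for almost every $F$.

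The rotation can be removed under the normalization used by Kim and Kim.

**Corollary 3.1.** *Suppose all conditions of Theorem 3.1 hold, $\|G^*P\Gamma\|^2=O_p(N)$, and $G^*G/N$ is diagonal with decreasing entries whose gaps are bounded away from zero. Rotate $\widehat F$ so that $\widehat G^*\widehat G$ is diagonal with decreasing entries. Then, up to column signs,*

$$
\frac1T\|\widehat F-F\|^2=O_p\Big(\frac1N+\frac1{J^{2\kappa}}\Big),\qquad\frac1N\|\widehat G-G\|^2+\|\widehat B-B\|^2=O_p(\delta_N^2).
$$

The sieve terms $J^{-\kappa}$ and $J^{1-\kappa}$ in their theorem thus become $J^{-2\kappa}$ and $J^{-\kappa}$.

### 3.2 Number of Factors

Let $\mathcal Q_k$ be the infimum of (2) when $U$ has $k$ columns and $A$ is $k\times k$. Define $\widehat K=\min\{k\ge0:\mathcal Q_k\le\tau_N\}$.

**Theorem 3.2.** *Suppose Assumptions 3.1 and 3.2 hold with $K$ and $M$ fixed, $\|\Lambda\|^2=O_p(N)$, $J=O(\sqrt N)$ and $1/\chi_N=O_p(1)$. If $\tau_N\to0$ and $N\tau_N\to\infty$, then $\Pr(\widehat K=K)\to1$, whether $T$ is fixed or not.*

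The corresponding theorem of Kim and Kim is stated for $T\to\infty$, relevant characteristics and separable sub-Gaussian errors.

### 3.3 Lower Bounds

Call two models *confounded* if they satisfy Assumptions 3.1 and 3.2, have factor matrices with different column spaces, and generate the same distribution of $Y$ for every $N$. Without relevant characteristics, no estimator is consistent in both.

**Theorem 3.3.**

*(i) Let $T=K+1$. For almost every factor space, there are two confounded Gaussian models, one with that factor space, in both of which $\sigma_N$ has a positive limit.*

*(ii) For every $K$ and $T>K$, there are two confounded Gaussian models with scalar data in which $\Lambda^*\Lambda/N\to_pI_K$.*

*(iii) Let $\Lambda$ be known, with $\|\Lambda\|^2\le MN$ for some $M\ge1$ and entries in the span of finitely many orthonormal functions. Let the errors lie in this span and have i.i.d. standard normal coordinates. For $T>K$, every estimator with $\widehat F'\widehat F/T=I_K$ satisfies*

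$$
\sup_F\ \Pr\Big(\min_{H'H=I}\frac1T\|\widehat F-FH\|^2\ge\frac1{512(K+1)MN}\Big)\ge\frac18 .
$$

For $K\ge3$, the minimal number of periods is therefore exactly $K+2$. Part (iii) shows that even knowing the loadings would not improve the worst-case rate.

The restriction $K\ge3$ in (3) cannot simply be dropped. Part (ii) rules out $K=1$. For $K=2$, take the vectors $p=(1)_t$, $q=(2^t)_t$ and $u=(2^{-t})_t$. The matrices $pp'$, $qu'$ and $uq'$ are Toeplitz, so the first term of (2) cannot distinguish a true space $\operatorname{span}(p,u)$ from $\operatorname{span}(p-q,u)$. We do not know whether another estimator handles all factor paths when $K=2$.

## 4 Conclusion

With stationary errors and at least three factors, linearly independent loading kernels can take the place of relevant characteristics. The factors are then estimable at the optimal rate from $K+2$ periods, whatever their path and however long the panel. Three questions remain. The constant $C_K$ comes from a compactness argument and is not explicit. The criterion is not convex, and we give no computational guarantee. We also do not derive a limiting distribution.

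# Appendix

## A Proofs for Section 3

Throughout, put $U_0=F/\sqrt T$ and $\Omega(r_1,r_2)=E[\varepsilon(r_1)'\varepsilon(r_2)]/(NT)$. By Assumption 3.2(i), $\Omega$ is Toeplitz. Define

$$
Z=\widehat S-U_0\Sigma U_0'-\Omega,\qquad Z_P=\widehat S_P-U_0\frac{\Lambda^*P\Lambda}NU_0',\qquad\eta=\|Z\|+\|Z_P\|.
$$

### A.1 Proof of Theorem 3.1

**Part 1: The factors.** We show that, for some $c_K>0$ and every $U$,

$$
\mathcal Q(U_0)^{1/2}\le\eta,\qquad c_K\,\chi_N\,d(U,U_0)\le\mathcal Q(U)^{1/2}+\eta. \tag{5}
$$

The first inequality follows by choosing $A=\Sigma$ and $C=\Omega$ in (2) and noting that $\widehat S_PQ_{U_0}=Z_PQ_{U_0}$.

For the second, put $\epsilon=\mathcal Q(U)^{1/2}+\eta$. Let $\widetilde A$ and $\widetilde C$ be the minimum-norm least squares solutions in (2). They are linear in $\widehat S$, hence square integrable. With $C=\widetilde C-\Omega$,

$$\|U_0\Sigma U_0'-U\widetilde AU'-C\|\le\epsilon. \tag{6}$$

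We treat the three terms of (3) in turn.

Suppose $\sigma_N>0$, $K\ge3$ and $T\ge K+2$. The adjoint of $e\mapsto\Sigma[e]$ is $D\mapsto\sum_{k,l}D_{kl}\Sigma_{kl}$. By (1), there is a linear map $A\mapsto e_A$ with $\Sigma[e_A]=A$ and $\|e_A\|\le\|A\|/\sigma_N$. Integrating the kernel in (6) against $e_A$ gives

$$\|U_0AU_0'-U\widetilde A[e_A]U'-C[e_A]\|\le\epsilon\|A\|/\sigma_N\quad\text{for all }A.$$

Lemma A.2 then yields $c_K\sigma_Nd(U,U_0)\le\epsilon$.

Next, $\pi_Nd(U,U_0)\le\|U_0(\Lambda^*P\Lambda/N)U_0'Q_U\|\le\epsilon$.

Finally, integrate the kernel in (6) against any $e$ of norm one and apply Lemma A.3. This gives $\alpha_N\nu_N^3d(U,U_0)\le12\epsilon$. Decreasing $c_K$ if necessary proves (5).

It follows that $\widehat d=d(\widehat U,U_0)$ satisfies $c_K\chi_N\widehat d\le2\eta+N^{-1/2}$. Take a singular value decomposition $U_0'\widehat U=R_1\operatorname{diag}(\cos\theta_k)R_2'$ and set $H=R_1R_2'$. Since $1-\cos\theta_k\le\sin^2\theta_k$,

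$$\frac1T\|\widehat F-FH\|^2\le2\widehat d^{\,2},\qquad\|U_0'\widehat U-H\|\le\widehat d^{\,2}. \tag{7}$$

Lemma A.1 now gives (4), and the rate $1/N$ follows from Markov's inequality.

**Part 2: The loading functions.** Since $\widehat G=PY\widehat F/T$,

$$
\widehat G-GH=-(I-P)GH+P\Gamma H+\frac{P\varepsilon FH}T+P\Lambda(U_0'\widehat U-H)+\frac{P\varepsilon(\widehat F-FH)}T. \tag{8}
$$

Use Assumption 3.3, (7), and $\|P\varepsilon\|^2=O_p(JT)$ from Lemma A.1. After division by $N$, the squared norms of the five terms are, in order,

$$O_p(J^{-\kappa}),\quad O_p(J\rho_N/N),\quad O_p(J/(NT)),\quad O_p(N^{-2}),\quad O_p(J/N^2).$$

**Part 3: The sieve coefficients.** We have $\Phi(\widehat B-BH)=(\widehat G-GH)+(G-\Phi B)H$. The result follows from Part 2 and the lower bound on the eigenvalues of $\Phi'\Phi/N$. ∎

### A.2 Proof of Corollary 3.1

Write $\Xi=\widehat G-GH$ and $D=G^*G/N$. The identity $G=(I-P)G+P\Lambda-P\Gamma$ gives $\|G\|^2=O_p(N)$, and hence $\|B\|=O_p(1)$. Thus

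$$\widehat D:=\widehat G^*\widehat G/N=H'DH+R,\qquad\|R\|\le(2\|G^*\Xi\|+\|\Xi\|^2)/N=O_p(\delta_N).$$

For a second bound, multiply (8) by $G^*/N$. The first term is $O_p(J^{-\kappa})$. The other four are $O_p(N^{-1/2})$, by the assumption on $G^*P\Gamma$, by (7), and because Assumption 3.2(ii) gives $\|G^*P\varepsilon\|^2=O_p(NT)$. Since $\delta_N^2=O(N^{-1/2}+J^{-\kappa})$, we also have $\|R\|=O_p(N^{-1/2}+J^{-\kappa})$.

The identity $H\widehat D-DH=HR$ and Weyl's inequality give $|H_{kl}|\,|D_{kk}-D_{ll}|\le2\|R\|$. As $H$ is orthogonal, $\|H-I_K\|=O_p(\|R\|)$ after adjusting signs. Use the second bound on $R$ for $\widehat F$, and the first for $\widehat G$ and $\widehat B$. ∎

### A.3 Lemmas for Theorem 3.1

**Lemma A.1.** *Conditionally on $(X,\Gamma,F)$, $E\|P\varepsilon\|^2\le MJT$ and*

$$E\eta\le\frac{4\sqrt M\,\|\Lambda\|}N+\frac M{\sqrt N}+\frac{MJ}N.$$

*Proof.* Applying the first inequality of Assumption 3.2(ii) to an orthonormal basis of the range of $P$ bounds $E\|P\varepsilon\|^2$. Next,

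$$NT\,Z=F\Lambda(r_1)'\varepsilon(r_2)+\varepsilon(r_1)'\Lambda(r_2)F'+\{\varepsilon(r_1)'\varepsilon(r_2)-NT\Omega\}.$$

Apply the same inequality with $a_i=\lambda_{ik}(r_1)$ and integrate over $r_1$. Each of the first two terms then has expected squared norm at most $MT^2\|\Lambda\|^2$. By Assumption 3.2(iii), the third has expected squared norm at most $M^2NT^2$.

Similarly, $NT\,Z_P=F\Lambda^*P\varepsilon+\varepsilon^*P\Lambda F'+\varepsilon^*P\varepsilon$. The second inequality of Assumption 3.2(ii) bounds the expected squared norm of each of the first two terms by $MT^2\|\Lambda\|^2$. The last term has norm at most $\|P\varepsilon\|^2$. ∎

**Lemma A.2.** *For each $K\ge3$ there is $c_K>0$ with the following property. Let $T\ge K+2$, let $U$ and $V$ be $T\times K$ matrices with orthonormal columns, and let $A\mapsto C_A$ be a linear map from $\mathbb R^{K\times K}$ to $\mathcal T$. If*

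$$\min_{\widetilde A}\|VAV'-U\widetilde AU'-C_A\|\le\epsilon\|A\|\quad\text{for all }A,$$

*then $c_K\,d(U,V)\le\epsilon$.*

*Proof.* Let $\Delta(S)=S-P_USP_U$, which is an orthogonal projection on matrices. The hypothesis says that $\|\Delta(VAV'-C_A)\|\le\epsilon\|A\|$. Rotate the bases so that

$$v_k=u_k\cos\theta_k+n_k\sin\theta_k,\qquad \pi/2\ge\theta_1\ge\dots\ge\theta_K\ge0.$$

The vectors $n_k$ with $\theta_k>0$ are orthonormal and orthogonal to $U$, so there are at most $m=T-K$ of them. Put $\theta_{K+1}=0$, and note that $d(U,V)\le\sqrt K\sin\theta_1$.

If the lemma fails, there is a sequence of configurations, with $T$ possibly varying, along which $\theta_1>0$ and $\epsilon/\sin\theta_1\to0$. Pass to a subsequence on which every ratio $\sin\theta_k/\sin\theta_1$ converges. Let $j$ be the number of positive limits, so $1\le j\le\min(K,m)$. We may assume that $i=\min(j,m-1)\ge1$ is constant. Let

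$$W=\operatorname{span}(u_1,\dots,u_K,n_1,\dots,n_i),\qquad\dim W=K+i<T.$$

Let $\mathcal A$ consist of the matrices $A$ with $A_{kl}=0$ unless either $k\le i$, or $l\le j<k$. Its dimension is $iK+(K-j)j$.

For $A\in\mathcal A$, the rows $i<k\le j$ vanish. Also $Q_Wv_k=0$ for $k\le i$, and $Q_W\Delta(S)=Q_WS$ for all $S$. Therefore

$$\|Q_WC_A\|\le(\sin\theta_{j+1}+\epsilon)\|A\|.$$

Every permitted entry of $A$ has $\min(k,l)\le j$, so

$$\|\Delta(VAV')\|^2=\sum_{k,l}A_{kl}^2(1-\cos^2\theta_k\cos^2\theta_l)\ge\sin^2\theta_j\,\|A\|^2 .$$

It follows that

$$\|C_A\|\ge\|\Delta(C_A)\|\ge(\sin\theta_j-\epsilon)\|A\|.$$

Both $\sin\theta_{j+1}$ and $\epsilon$ are $o(\sin\theta_j)$. Thus $A\mapsto C_A$ is eventually injective on $\mathcal A$, and $\|Q_WC\|\le o(1)\|C\|$ uniformly on its image. Lemma B.2 gives $iK+(K-j)j\le K+i$, that is,

$$i(K-1)+(K-j)j\le K.$$

If $j<K$, each term on the left is at least $K-1$. If $j=K$, then $m\ge K\ge3$ and $i\ge2$. In both cases the left side is at least $2(K-1)>K$, a contradiction. ∎

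**Lemma A.3.** *Let $1\le h<T/2$ and $\nu=s_{3K}(L_h)$. For every orthonormal $T\times K$ matrix $U$, all $K\times K$ matrices $A$ and $\widetilde A$, and every $C\in\mathcal T$,*

$$s_K(A)\,\nu^3\,d(U,U_0)\le12\,\|U_0AU_0'-U\widetilde AU'-C\|.$$

*Proof.* Write $V=U_0$ and let $\epsilon$ be the norm on the right. We may assume $s_K(A)\nu>0$, and we always have $\nu\le1$. A subscript $+$ deletes the first $h$ rows, and a subscript $-$ deletes the last $h$ rows. Let $\Pi$ project on the columns of $[V_+,V_-]$. This matrix has smallest singular value at least $\nu$.

Take $x\in\mathbb R^T$ and write

$$x_+=V_+a+V_-b+z_1,\qquad x_-=V_+c+V_-a_2+z_2,$$

where $z_1=(I-\Pi)x_+$ and $z_2=(I-\Pi)x_-$. Put $\zeta=\|z_1\|+\|z_2\|$. Comparing the two expressions for $x_t$ on $h<t\le T-h$ gives $\|(b,a-a_2,-c)\|\le\zeta/\nu$. The two sets of rows cover all dates, so

$$\|Q_Vx\|\le\|x-Va\|\le\|b\|+\|c\|+\|a-a_2\|+\zeta\le3\zeta/\nu. \tag{9}$$

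Subtracting the leading principal block of order $T-h$ from the trailing one annihilates $C$. Hence

$$\|(V_+AV_+'-V_-AV_-')-(U_+\widetilde AU_+'-U_-\widetilde AU_-')\|\le2\epsilon .$$

The first bracket has column space equal to the range of $\Pi$, and its $2K$-th singular value is at least $s_K(A)\nu^2$. Let $\widetilde\Pi$ project on a $2K$-dimensional space containing the columns of $U_+$ and $U_-$. Then

$$\|(I-\Pi)U_\pm\|\le\|(I-\Pi)\widetilde\Pi\|=\|(I-\widetilde\Pi)\Pi\|\le\frac{2\epsilon}{s_K(A)\nu^2}.$$

Square (9) and sum over the columns of $U$ to obtain $d(U,V)^2\le144\epsilon^2/(s_K(A)^2\nu^6)$. ∎

### A.4 Proof of Theorem 3.2

By (5) and Lemma A.1, $\mathcal Q_K\le\eta^2=O_p(1/N)$. Suppose $U$ has fewer than $K$ columns. Some unit vector in the span of $U_0$ is orthogonal to $U$. Since $T>K$, we can extend $U$ to $K$ orthonormal columns that are all orthogonal to this vector. The extension does not increase the criterion and is at distance at least one from $U_0$. By (5), $\mathcal Q_k^{1/2}\ge c_K\chi_N-\eta$ for all $k<K$. The conditions on $\tau_N$ complete the proof. ∎

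### A.5 Proof of Theorem 3.3

**(i)** Take orthonormal functions $\varphi_1,\dots,\varphi_K$ and independent standard normal variables $\xi_i,\zeta_{ika},z_{ita}$. Set

$$\lambda_{ik}=\xi_i\varphi_k+\sum_a\zeta_{ika}\varphi_a,\qquad\varepsilon_{it}=\sum_az_{ita}\varphi_a.$$

The coordinates of the loadings have a positive definite covariance matrix. Denote its $K\times K$ block for the pair $(\varphi_a,\varphi_b)$ by $A^{ab}$. In these coordinates, the map $D\mapsto\sum_{k,l}D_{kl}\Sigma_{kl}$ converges to $D\mapsto D+(\operatorname{tr}D)I$, so $\sigma_N$ has a positive limit. The covariance blocks of a unit's data are $FA^{ab}F'+1\{a=b\}I_T$.

For $v\neq0$, the map $C\mapsto(Cv,C'v)$ sends $\mathcal T$ into $\{(x,y):v'x=v'y\}$. Both spaces have dimension $2T-1$. The map is injective when $v$ is the first coordinate vector, so it is bijective outside a proper algebraic set of $v$. Let the unit normal $v$ to the factor space lie outside this set.

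For a unit vector $\tilde v\ne v$ close to $v$, there are unique $C^{ab}\in\mathcal T$ such that $FA^{ab}F'-C^{ab}$ annihilates $\tilde v$ on both sides. Uniqueness gives $C^{ba}=(C^{ab})'$, and $C^{ab}\to0$ as $\tilde v\to v$. Hence

$$FA^{ab}F'-C^{ab}=\widetilde F\widetilde A^{ab}\widetilde F',$$

where $\widetilde F$ is normalized, spans $\tilde v^\perp$ and is close to $F$, and $\widetilde A^{ab}$ is close to $A^{ab}$.

For $\tilde v$ close enough to $v$, the blocks $\widetilde A^{ab}$ form a positive definite covariance matrix with linearly independent kernels. The blocks $1\{a=b\}I_T+C^{ab}$, extended by zero to lags $T$ and beyond, have a positive definite spectral density. They therefore define stationary Gaussian errors. The resulting second model has the same distribution as the first.

**(ii)** Let $p=(1)_t$ and $q=((-1)^t)_t$. Choose $F_2$ with $K-1$ columns, orthogonal to $p$ and $q$, such that $F_2'F_2/T=I$. Let

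$$(y_{it})_{t\le T}=\varphi\cdot(\xi_{i0}p+\xi_{i1}q+F_2\xi_{i2}+z_i),$$

where $\|\varphi\|=1$ and all random coordinates are independent standard normal. Both $\xi_{i1}q+z_i$ and $\xi_{i0}p+z_i$ are stationary. The factor matrix can therefore be taken to be either $[p,F_2]$ or $[q,F_2]$.

**(iii)** We use Assouad's argument. Let $m=T-K$, $\delta^2=1/(4MNT)$ and $\omega\in\{-1,1\}^m$, and let $e_t$ be the coordinate vectors. Let $U_\omega$ have first column

$$\frac{e_1+\delta\sum_t\omega_te_{K+t}}{\sqrt{1+m\delta^2}}$$

and remaining columns $e_2,\dots,e_K$. Put $F=\sqrt TU_\omega$.

Changing one sign gives Kullback–Leibler divergence at most $2MNT\delta^2=1/2$, and so total variation at most $1/2$. Under the uniform prior, any estimator of $\omega$ therefore makes at least $m/4$ errors in expectation. It makes at least $m/8$ errors with probability at least $1/8$.

Estimate $\omega_t$ by the sign of entry $(1,K+t)$ of $\widehat F\widehat F'/T$. Each error contributes at least $\delta^2/4$ to $\|\widehat F\widehat F'/T-U_\omega U_\omega'\|^2$. This squared norm is at most $4\min_H\|\widehat F-FH\|^2/T$. The claim follows from $m/T\ge1/(K+1)$. ∎

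## B Technical Lemmas

An infinite Hankel matrix has entries $h_{t+s}$ for $t,s\ge0$. It is *finitely supported* if only finitely many $h_k$ are nonzero.

**Lemma B.1.** *Let $\mathcal G$ be a $p$-dimensional space of finitely supported real Hankel matrices, and let $W\subset\ell^2$ have dimension less than $p$. Then some nonzero $S\in\mathcal G$ satisfies*

$$\|Q_WS\|\ge\frac{\|S\|}{p\sqrt{p!}}.$$

*Proof.* Let $b=(b_0,b_1,\dots)$ have i.i.d. standard complex Gaussian entries. For a Hilbert–Schmidt matrix $S$, the singular value decomposition and Minkowski's inequality give

$$E\|Sb\|^{2p}\le p!\,\|S\|^{2p}. \tag{10}$$

We claim that all finitely supported Hankel matrices $S_1,\dots,S_p,\widetilde S_1,\dots,\widetilde S_p$ satisfy

$$E\det\big[\langle S_ib,\widetilde S_lb\rangle\big]_{i,l}=\det\big[\langle S_i,\widetilde S_l\rangle\big]_{i,l}. \tag{11}$$

By (10) and Hölder's inequality, both sides are bounded multilinear forms on Hilbert–Schmidt matrices.

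For real $|z|<1$, let $a(z)=(1,z,z^2,\dots)'$. Take $S_i=a(z_i)a(z_i)'$ and $\widetilde S_l=a(y_l)a(y_l)'$, and put $N_{il}=(1-z_iy_l)^{-1}$. Wick's formula for complex Gaussian variables shows that the left side of (11) is

$$\det[N_{il}]\;E\Big[\prod_ia(z_i)'b\ \prod_l\overline{a(y_l)'b}\Big]=\det[N_{il}]\operatorname{per}[N_{il}],$$

where $\operatorname{per}$ is the permanent. The right side is $\det[N_{il}^2]$. Borchardt's identity (Borchardt, 1857; see also Peres and Virág, 2005) states that, for these matrices,

$$\det[N_{il}]\operatorname{per}[N_{il}]=\det[N_{il}^2].$$

Now $a(z)a(z)'=\sum_kz^kE_k$, where $E_k$ is the indicator of the antidiagonal $t+s=k$. Comparing Taylor coefficients proves (11) for the matrices $E_k$. Multilinearity gives the claim.

Let $S_1,\dots,S_p$ be an orthonormal basis of $\mathcal G$, and put $x_i=S_ib$. By (11), $E\|x_1\wedge\dots\wedge x_p\|^2=1$. The vectors $P_Wx_i$ are linearly dependent, so their exterior product is zero. Telescoping and Hadamard's inequality give

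$$\|x_1\wedge\dots\wedge x_p\|\le\sum_i\|Q_Wx_i\|\prod_{l\ne i}\|x_l\|.$$

Take $L^2$ norms and use Hölder's inequality and (10). This yields $1\le\sqrt{p!}\sum_i\|Q_WS_i\|$, so one of the $S_i$ has the required property. ∎

**Lemma B.2.** *For every $w\ge1$ there is $\epsilon_w>0$ with the following property. Let $T>w$, let $W\subset\mathbb R^T$ have dimension $w$, and let $\mathcal K$ be a linear subspace of $\mathcal T$ such that $\|Q_WC\|\le\epsilon_w\|C\|$ for all $C\in\mathcal K$. Then $\dim\mathcal K\le w$.*

*Proof.* Reversing the order of the columns turns Toeplitz matrices into Hankel matrices and preserves both norms. Index rows and columns by $0,\dots,T-1$.

If the lemma fails, there is a sequence of integers $T>w$, subspaces $W$, and linear isometries $a\mapsto S(a)$ from $\mathbb R^{w+1}$ into the $T\times T$ Hankel matrices, such that

$$\sup_{\|a\|=1}\|Q_WS(a)\|\to0. \tag{12}$$

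Write $S(a)_{ts}=h_{t+s}(a)$. We pass to subsequences without further mention.

**Step 1: $T$ must diverge.** If $T$ is constant, taking limits gives a $(w+1)$-dimensional space of Hankel matrices with columns in a $w$-dimensional space $W$. Identify vectors with polynomials of degree less than $T$. Then $v'Sx$ is the inner product of $(h_k)$ with the coefficients of $v(z)x(z)$.

The space $W^\perp$ contains polynomials of $T-w\ge1$ distinct degrees. Multiplying them by $1,z,\dots,z^{T-1}$ produces at least $2T-w-1$ distinct degrees. The sequence $(h_k)\in\mathbb R^{2T-1}$ is orthogonal to all these products, so it lies in a space of dimension at most $w$. This is a contradiction, and we may assume $T\to\infty$.

Let $m_k=\min(k+1,2T-1-k)$ be the length of antidiagonal $k$. Let $\mu_{T,a}$ be the measure on $[0,2]$ with mass $m_kh_k(a)^2$ at $k/T$. Its total mass is $\|a\|^2$, and it is quadratic in $a$. We may therefore assume that $\mu_{T,a}$ converges weakly to a measure $\mu_a$ for every $a$, with $\mu_a$ again quadratic in $a$.

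**Step 2: If $\mu_a([0,1/4))=0$, then $\mu_a([0,2))=0$.** Otherwise, the smallest point $x$ of the support of $\mu_a$ lies in $[1/4,2)$. Fix $\delta>0$ with $(2w+2)\delta<\min(x/2,1-x/2)$. Put $\ell=\lfloor\delta T\rfloor$ and $t_0=\lfloor(x-\delta)T/2\rfloor$.

For $0\le i,j\le w$, let $S^{ij}$ be the $\ell\times\ell$ block of $S(a)$ with first row $t_0+2i\ell$ and first column $t_0-2j\ell$. These blocks fit inside the matrix for large $T$.

If $i<j$, the block contains only $h_k$ with $k<(x-\delta)T$. Thus $\|S^{ij}\|^2\le\mu_{T,a}([0,x-\delta])\to0$.

The blocks $S^{ii}$ are all equal. For large $T$, they contain each $h_k$ with $|k/T-x|<\delta/2$ at least $\delta T/3\ge\delta m_k/3$ times. Since $x$ is in the support of $\mu_a$, we have $\liminf\|S^{00}\|>0$. By (12), $S^{00}$ is within $o(1)$ of a matrix of rank at most $w$. Its largest singular value is therefore also bounded away from zero.

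Let $u$ and $v$ be its leading singular vectors, and consider the matrix $[u'S^{ij}v]_{i,j}$ of order $w+1$. Its entries are bounded, those above the diagonal tend to zero, and those on the diagonal stay away from zero. Its determinant thus stays away from zero. But it is a compression of $S(a)$, so by (12) it is within $o(1)$ of a matrix of rank at most $w$. This is a contradiction.

**Step 3: Splitting the two spaces.** Let $\mathcal R=\{a:\mu_a([0,2))=0\}$, which is a subspace, and let $\mathcal L=\mathcal R^\perp$. By Step 2, $\mu_a([0,1/4))>0$ for all nonzero $a\in\mathcal L$. Integrate a continuous function that is positive on $[0,1/4)$, zero elsewhere and at most one. This shows that, for some $c>0$ and all large $T$,

$$\mu_{T,a}([0,1/4))\ge c^2\|a\|^2\quad\text{for all }a\in\mathcal L. \tag{13}$$

Let $\Pi$ project on the coordinates $t<T/2$. Choose an orthonormal basis of $W$ that diagonalizes the quadratic form $\|\Pi x\|^2$, with convergent eigenvalues. Let $W_R$ be spanned by the basis vectors whose eigenvalues tend to zero, and $W_L$ by the others. We will show that

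$$\dim W_R\ge\dim\mathcal R,\qquad\dim W_L\ge\dim\mathcal L .$$

Adding these inequalities gives $w\ge w+1$, which proves the lemma.

**Step 4: The space $\mathcal R$.** For $a\in\mathcal R$, we have $\mu_{T,a}([0,3/2])\to0$, so $\|\Pi S(a)\|\to0$. With (12), this gives $\|\Pi P_WS(a)\|\to0$. The eigenvalues on $W_L$ stay away from zero, so $\|P_{W_L}S(a)\|\to0$. Hence $\|Q_{W_R}S(a)\|\to0$.

Setting $h_k(a)=0$ for $k<T$ changes $S(a)$ by $o(1)$. After reversing both rows and columns and padding with zeros, the result is a finitely supported infinite Hankel matrix. It depends linearly on $a$ and has norm $(1+o(1))\|a\|$. Its columns lie within $o(1)\|a\|$, in Hilbert–Schmidt norm, of the reversed copy of $W_R$. All these statements are uniform on $\mathcal R$ by linearity. Lemma B.1 gives $\dim W_R\ge\dim\mathcal R$.

**Step 5: The space $\mathcal L$.** Fix $\beta>0$ and let $D=\operatorname{diag}(e^{-\beta t/T})$. For $a\in\mathcal L$, let $\widetilde S(a)$ be the infinite Hankel matrix with sequence $e^{-\beta k/T}h_k(a)1\{k<T/2\}$. By (13),

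$$\|\widetilde S(a)\|\ge c\,e^{-\beta/4}\|a\|.$$

The matrix $D\Pi S(a)D$, padded with zeros, differs from $\widetilde S(a)$ only in entries with $t+s\ge T/2$. The difference has norm at most $e^{-\beta/2}\|a\|$. By (12) and the definition of $W_R$,

$$\|\Pi S(a)-\Pi P_{W_L}S(a)\|=o(1)\|a\|.$$

Put $W'=D\Pi W_L$, whose dimension is at most $\dim W_L$. Then, uniformly over nonzero $a\in\mathcal L$,

$$\frac{\|Q_{W'}\widetilde S(a)\|}{\|\widetilde S(a)\|}\le\frac{e^{-\beta/4}}c+o(1).$$

The constant $c$ does not depend on $\beta$. Choose $\beta$ so that the right side is eventually smaller than the constant in Lemma B.1. That lemma then gives $\dim W_L\ge\dim W'\ge\dim\mathcal L$. ∎
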